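# Change point localisation in undirected networks under local node differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Berrett and Yu (2022) found the phase transition for change point localisation in undirected dynamic networks under edge local differential privacy. They treated node privacy only in bipartite networks, where each edge has one owner. We determine the cost of protecting whole nodes in the undirected model, where both endpoints see each edge.

Consider $T$ snapshots on $n$ nodes, with independent edges of probability at most a known $\rho$, normalised jump size $\kappa_0\le1/5$, spacing $\log^2T\ll\Delta\le T/3$ and privacy level $\alpha\le1$ per snapshot. For sequentially interactive mechanisms, up to powers of $\log T$, node privacy moves the boundary of consistent localisation from $\kappa_0^2\rho^2n\Delta\alpha^2\asymp1$ to
$$\kappa_0^2\rho^2n\Delta\alpha^2\asymp\sqrt{1+n\rho}.$$
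Above the boundary we find the minimax localisation rate, again up to logarithms, whenever it exceeds a constant. Both are attained by one-bit randomised response on vertex-disjoint stars chosen with public randomness. For fixed $\alpha$, the lower bound also holds for any number of rounds of interaction and for approximate privacy with $\delta\le\rho\alpha^2/n$.

## 1 Introduction

Contact and communication networks are recorded repeatedly, and an analyst often wants to know when their distribution changes. Their members may be unwilling to hand raw connections to anyone. Under local differential privacy (LDP), they release only randomised messages [e.g. 7, 16].

Without privacy, Wang, Yu and Rinaldo [15] showed that the boundary of consistent localisation is $\kappa_0^2\rho n\Delta\asymp1$, up to logarithms. Li, Berrett and Yu [10] showed that privatising every edge separately moves it to $\kappa_0^2\rho^2n\Delta\alpha^2\asymp1$. That guarantee covers a single relationship. To cover all the relationships of one person, they turned to bipartite networks, whose rows are disjoint, and remarked that general graphs need a definition that respects symmetry. This leaves the question of how much of their result for undirected networks survives under node privacy.

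A suitable definition has since been given by Raskhodnikova, Smith, Wagaman and Zavyalov [13]: the messages of all nodes, taken together, must hide the neighbourhood of each node. They study static quantities, including degree distributions, edge counts and the Erdős–Rényi parameter, and later subgraph counts [14]. As they explain, the usual LDP lower bounds do not transfer, because the inputs of different nodes overlap. Other recent work treats node privacy with a trusted curator [e.g. 9], or locally private change points in parametric models [17]. We know of no change point rates for the model of [13].

Our contributions are the following.

- **A lower bound.** Let $\lambda=\kappa_0^2\rho^2n\alpha^2$, with $\kappa_0\le1/5$, $\alpha\le1$ and $\Delta\le T/3$. Every sequentially interactive node $\alpha$-LDP mechanism has worst-case localisation error at least of order
$$\min\Big\{\Delta,\ \frac1\lambda\Big(1+\frac{n\rho}{\lambda\Delta}\Big)\Big\},$$
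whenever this exceeds a constant. With $n\rho\alpha^2$ in place of $n\rho$, the bound holds for any number of rounds and for $\delta\le\rho\alpha^2/n$.

- **A matching mechanism.** Given $\rho$, and for $\Delta\gg\log^2T$, a polynomial-time procedure attains the boundary, and the rate above it, up to powers of $\log T$. Node privacy therefore costs the square root of the degree bound $1+n\rho$. When $n\rho\lesssim1$, the signal-to-noise condition that [10] needs to protect one edge is, up to logarithms, enough to protect a whole node.

- **The need to pool edges.** If edges must be privatised one at a time, as in [10], then under the same conditions the cost of node $\alpha$-LDP is $\sqrt n$, however sparse the network is.

**Notation.** Let $E$ be the set of unordered pairs from $\{1,\dots,n\}$. For a graph $a\in\{0,1\}^E$, let $a_v$ be its restriction to the pairs containing $v$, and let $a\oplus e$ be $a$ with the pair $e$ flipped. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Total variation, Kullback–Leibler divergence and mutual information are $\mathrm{TV}$, $\mathrm{KL}$ and $I$. We put $\mathrm H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $\mathrm{TV}^2\le\mathrm H^2\le\mathrm{KL}$. The output law of a kernel $Q$ with input law $\mu$ is $\mu Q$. The letters $c,C$, with or without subscripts, denote positive absolute constants.

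### 1.1 Problem setup

We use the undirected model of [10, 15], without self-loops.

**Definition 1 (Inhomogeneous Bernoulli network, IBN).** A random graph $A$ is an IBN with parameter $\Theta$ if the variables $A_e\sim\mathrm{Bernoulli}(\Theta_e)$, $e\in E$, are independent. We identify $\Theta$ with a symmetric matrix with zero diagonal.

**Assumption 1.** The snapshots $A(1),\dots,A(T)$ are independent IBNs whose parameters $\Theta(t)$ have entries at most $\rho\in(0,1]$. The times $t$ with $\Theta(t)\ne\Theta(t-1)$ are $\eta_1<\dots<\eta_K$. With $\eta_0=1$ and $\eta_{K+1}=T+1$,
$$\min_{1\le k\le K+1}(\eta_k-\eta_{k-1})\ge\Delta,\qquad \min_{1\le k\le K}\|\Theta(\eta_k)-\Theta(\eta_k-1)\|_{\mathrm F}\ge\kappa_0n\rho>0 .$$

An estimator is *consistent* if, with probability tending to one as $T\to\infty$, it returns $\widehat K=K$ points and $\max_k|\widehat\eta_k-\eta_k|=o(\Delta)$. Throughout, $n\ge4$, $T\ge3$, $\Delta$ is a positive integer and $0<\alpha\le1$. We set
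$$\lambda=\kappa_0^2\rho^2n\alpha^2,\qquad \psi(d)=\frac1\lambda\Big(1+\frac d{\lambda\Delta}\Big).$$

## 2 Node local differential privacy in undirected networks

It is not enough for each node to apply an LDP mechanism to its own row. For example, if every node gave a randomised response about its link to node 1, the reports together would reveal the approximate degree of node 1. The constraint has to be placed on the whole transcript.

**Definition 2 (Local protocol).** A local protocol on a graph $a$ produces a sequence of public messages of bounded length. The prefix $y$ sent so far determines whether the protocol stops. If it does not, $y$ determines a speaker $v$, who draws the next message from a kernel $q_y(\cdot\mid a_v)$. The law of the full transcript is denoted by $Q_a$.

**Definition 3 (Node LDP, following [13]).** A local protocol is node $(\alpha,\delta)$-LDP if
$$Q_a(S)\le \mathrm e^{\alpha}Q_{a'}(S)+\delta\tag{1}$$
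for every event $S$ and all graphs $a,a'$ that differ only on pairs containing one common node.

A *mechanism* draws a public seed $\omega$ independently of the data. At time $t$ it runs a local protocol on $A(t)$ and obtains a transcript $Z(t)$. This protocol may depend arbitrarily on $Z^{t-1}=(\omega,Z(1),\dots,Z(t-1))$. The mechanism is node $(\alpha,\delta)$-LDP if every protocol it can run is. When $\delta=0$ we write node $\alpha$-LDP.

As in [10], the budget is per snapshot, and a node uses only its current raw data. The seed can be published as a data-independent message. We write the proofs for countable alphabets. For general alphabets, sums become integrals against a dominating measure.

We distinguish three restrictions on the protocols. None of them limits interaction across snapshots.

- *Sequentially interactive:* each node speaks at most once per snapshot. This is the form of interaction allowed for node privacy in [10].
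- *Simultaneous:* each node speaks once, using a kernel that ignores the other messages of that snapshot.
- *Edgewise:* each kernel $q_y$ reads a single pair, and no pair is read twice in a snapshot. The edge LDP mechanisms of [10] have this form.

## 3 Fundamental limits under node privacy

Let $\mathcal P$ be the set of distributions satisfying Assumption 1 with $K=1$, and let $\eta(P)$ be the change point of $P$.

**Theorem 1.** *Let $\kappa_0\le1/5$, $\Delta\le T/3$ and $0\le\delta\le\rho\alpha^2/n$. Consider a node $(\alpha,\delta)$-LDP mechanism, and take*

- *(a) $d=n\rho\alpha^2$, with no further restriction; or*
- *(b) $d=n\rho/r$, if $\delta=0$ and each node speaks at most $r$ times per snapshot; or*
- *(c) $d=n\rho$, if the protocols are simultaneous; or*
- *(d) $d=n$, if $\delta=0$ and the protocols are edgewise.*

*For an absolute constant $c_0\in(0,1]$, every estimator $\widehat\eta$ based on $Z^T$ satisfies*
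$$\sup_{P\in\mathcal P}\mathbb E|\widehat\eta-\eta(P)|\ge\tfrac14\min\{\Delta,\lfloor c_0\psi(d)\rfloor\}.$$

In particular, the risk is at least $\Delta/4$ when $\lambda\Delta\le(c_0/2)\sqrt{1+d}$. For sequentially interactive mechanisms, case (b) with $r=1$ gives the infeasibility regime
$$\kappa_0^2\rho^2n\Delta\alpha^2\lesssim\sqrt{1+n\rho}.\tag{2}$$
For $n\rho\ge1$ this reads $\kappa_0^2\rho^{3/2}n^{1/2}\Delta\alpha^2\lesssim1$. The sparsity exponent $3/2$ lies between the non-private exponent $1$ and the exponent $2$ that appears in both models of [10].

Two constraints combine to give (2).

- **Information summed over edges.** The Fisher information of one transcript about $\Theta$, near the constant matrix $\rho/2$, has trace $O(n\alpha^2)$. Edge LDP allows order $n^2\alpha^2$.
- **Information in one direction.** In each unit direction, the information is $O(\alpha^2/\rho)$, even though two nodes report on every edge.

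The ratio $n\rho$ acts as an effective dimension. Trace and operator norm bounds play a similar role in distributed testing with independent inputs [e.g. 5]. To handle interaction across time, we control each new snapshot by the information already gathered, a strategy used in [2].

The first constraint rests on the next lemma, which may be useful elsewhere.

**Lemma 2.** *For every node $(\alpha,\delta)$-LDP protocol, with any number of rounds, and every graph $a$,*
$$\sum_{e\in E}\mathrm H^2(Q_a,Q_{a\oplus e})\le2n\alpha^2+9n^2\delta .$$

The proof uses the fact that node $u$ cannot distinguish a flip of $\{u,v\}$ from a flip of all pairs containing $v$. Comparing locally identical views is the idea behind the splicing argument of [13], whose extension to interactive protocols loses a factor equal to the number of rounds. Here the comparison is made at each prefix of the transcript, and there is no such loss.

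## 4 A consistent node-private change point algorithm

### 4.1 Randomised response on disjoint stars

Put
$$b=\min\{\lfloor1/\rho\rfloor,n-1\},\qquad m=\lfloor n/(b+1)\rfloor .$$
Then $b\rho\le1$, $m\le1+n\rho$ and $mb\ge n/4$.

A random *design* $D$ is drawn as follows. Order the nodes uniformly at random, and cut the first $m(b+1)$ into $m$ groups of size $b+1$. The first node $v_i$ of group $i$ is its centre and the others are its leaves. Keep each leaf independently with probability $1/2$, and let $B_i$ be the set of kept leaves in group $i$.

When $D$ is used, centre $v_i$ computes the indicator that it has no neighbour in $B_i$. It releases this bit, flipped with probability $1/(1+\mathrm e^\alpha)$. Nobody else releases anything. Given $D$, the released vector $Y\in\{0,1\}^m$ has independent coordinates, with
$$\mathbb EY_i=\frac1{1+\mathrm e^\alpha}+\tanh(\alpha/2)\,g_i(D,\Theta),\qquad g_i(D,\Theta)=\prod_{j\in B_i}(1-\Theta_{v_ij}).\tag{3}$$
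The groups are disjoint, so rewiring one node changes at most one of the true bits. The protocol is therefore simultaneous and node $\alpha$-LDP.

A single design can miss a change that affects few edges, so we use many designs at different frequencies. Let $J=\lfloor\log_2T\rfloor+1$, and let the seed consist of independent designs $D_1,\dots,D_{2^J-1}$. At time $t$, write $t-1=Js+j$ with $0\le j<J$, and use design number $2^j+(s\bmod2^j)$. Design $k\in[2^j,2^{j+1})$ is then used on one residue class of times, with period
$$p_k=J2^j\le Jk .$$

Several ingredients are known. Pooling about $1/\rho$ rare events is group testing [6]. Public random subsets are used for private testing in [1], and [13] asks nodes whether they have a neighbour in such a subset, for a different task. The frequencies $1/p_k$ follow the idea of precision sampling [3].

### 4.2 Localisation

The estimator learns the direction of a change from an outer window and tests along that direction in an inner window. It then selects the shortest intervals first, as in [4].

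> **Algorithm 1.**
>
> 1. For each design $k$, let $t_1<\dots<t_N$ be the times at which it was used, and let $Y(1),\dots,Y(N)$ be the released vectors. For all positive integers $u,h,H$ with $h+H\le u\le N-h-H$, compute
> $$U=\sum_{s=1}^{h}\{Y(u+s)-Y(u+1-s)\},\qquad V=\sum_{s=h+1}^{h+H}\{Y(u+s)-Y(u+1-s)\}.$$
> Flag the interval $(t_{u+1-h},t_{u+h}]$ if $\langle U,V\rangle>\|V\|\sqrt{5h\log T}$.
> 2. While flagged intervals remain, choose a shortest one, output its right endpoint, and discard every flagged interval that meets it.

The algorithm runs in polynomial time. Neither it nor the mechanism needs $\kappa_0$, $\Delta$ or $K$.

**Theorem 3.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose Assumption 1 holds and*
$$\epsilon:=C_0\Big\{\log^2T+\frac{\log^3T}{\lambda}+\frac{n\rho\log^5T}{\lambda^2\Delta}\Big\}\le\frac\Delta4 .\tag{4}$$
*Then, with probability at least $1-3T^{-2}$, Algorithm 1 applied to the mechanism of Section 4.1 gives*
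$$\widehat K=K\qquad\text{and}\qquad\max_k|\widehat\eta_k-\eta_k|\le\epsilon .$$

For any fixed $\xi>0$, the estimator is therefore consistent when
$$\Delta\ge\log^{2+\xi}T\qquad\text{and}\qquad\kappa_0^2\rho^2n\Delta\alpha^2\ge\sqrt{1+n\rho}\,\log^{3+\xi}T.$$
This matches (2) up to logarithms.

The rates also match. If $c_0^{-1}\le\psi(n\rho)\le\Delta/(8C_0\log^5T)$, then Theorems 1 and 3 give
$$\frac{c_0}{8}\,\psi(n\rho)\ \le\ \inf\ \sup_{P\in\mathcal P}\mathbb E|\widehat\eta-\eta(P)|\ \le\ 3C_0\,\psi(n\rho)\log^5T,$$
where the infimum is over sequentially interactive node $\alpha$-LDP mechanisms and estimators.

Finally, Assumption 1 with parameters $(\kappa_0,\rho)$ implies the same assumption with $(\kappa_0\rho,1)$, and $\lambda$ is unchanged. Running the mechanism with sparsity bound $1$ gives $b=1$, so the stars form a matching and the protocol is edgewise. Theorem 3 then holds with $n$ in place of $n\rho$, which matches Theorem 1(d).

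## 5 Conclusion

The table gives the critical order of $\kappa_0^2\rho^2n\Delta$ for undirected networks. Logarithmic factors are omitted. The last two columns assume $\kappa_0\le1/5$ and $\log^2T\ll\Delta\le T/3$.

| No privacy [15] | Edge LDP [10] | Node LDP, sequentially interactive | Node LDP, edgewise |
|---|---|---|---|
| $\rho$ | $\alpha^{-2}$ | $\alpha^{-2}\sqrt{1+n\rho}$ | $\alpha^{-2}\sqrt n$ |

By Theorem 1(a), unlimited rounds together with $\delta\le\rho\alpha^2/n$ can lower the third entry by a factor of at most order $1/\alpha$. We do not know whether they give any such gain as $\alpha\to0$. We have not optimised the logarithms. Independence of the edges is used in (3), so our results do not address the bipartite model of [10], which allows dependence within rows.

## References

1. J. Acharya, C. L. Canonne, C. Freitag, Z. Sun and H. Tyagi. Inference under information constraints III: local privacy constraints. arXiv:2101.07981, 2021.
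2. J. Acharya, C. L. Canonne, Y. Liu, Z. Sun and H. Tyagi. Interactive inference under information constraints. arXiv:2007.10976, 2020.
3. A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
4. R. Baranowski, Y. Chen and P. Fryzlewicz. Narrowest-over-threshold detection of multiple change points and change-point-like features. *J. R. Stat. Soc. B*, 2019.
5. T. T. Cai, A. Chakraborty and L. Vuursteen. Federated nonparametric hypothesis testing with differential privacy constraints: optimal rates and adaptive tests. arXiv:2406.06749, 2024.
6. R. Dorfman. The detection of defective members of large populations. *Ann. Math. Statist.*, 1943.
7. J. C. Duchi, M. I. Jordan and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.*, 2018.
8. W. S. Evans and L. J. Schulman. Signal propagation and noisy circuits. *IEEE Trans. Inform. Theory*, 1999.
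9. O. Klopp and I. Zadik. Node-private community detection in stochastic block models. arXiv:2604.09078, 2026.
10. M. Li, T. B. Berrett and Y. Yu. Network change point localisation under local differential privacy. *NeurIPS*, 2022. arXiv:2205.07144.
11. O. Ordentlich and Y. Polyanskiy. Strong data processing constant is achieved by binary inputs. *IEEE Trans. Inform. Theory*, 2022. arXiv:2010.01987.
12. Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.
13. S. Raskhodnikova, A. Smith, C. Wagaman and A. Zavyalov. Local node differential privacy. *FOCS*, 2026. arXiv:2602.15802.
14. S. Raskhodnikova, A. Smith, C. Wagaman and A. Zavyalov. Subgraph counting with local node differential privacy. arXiv:2610.22278, 2026.
15. D. Wang, Y. Yu and A. Rinaldo. Optimal change point detection and localization in sparse dynamic networks. *Ann. Statist.*, 2021.
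16. S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.*, 1965.
17. A. K. Yadav, C. Cadir, Y. Y. Shkel and M. Gastpar. Locally private parametric methods for change-point detection. arXiv:2602.13619, 2026.

# Supplementary material

## A Proofs of results in Section 3

Put $\gamma=5\kappa_0\rho/4$, so that $\gamma\le\rho/4$ and $\gamma^2n\alpha^2\le2\lambda$. For $\theta\in[-1,1]^E$, let $G_\theta$ be the IBN law with edge probabilities $\rho/2+\gamma\theta_e$. For a law $\pi$ on $\{\pm1\}^E$, let $G_\pi=\int G_\theta\,d\pi(\theta)$. If $\pi_0$ is the uniform law, then $G_{\pi_0}=G_0$. For $\theta\in\{\pm1\}^E$, the parameters of $G_\theta$ and $G_0$ are at Frobenius distance $\gamma\sqrt{n(n-1)}\ge\kappa_0n\rho$.

**Proof of Theorem 1.** We use Lemmas 4–6 below. Let $s=\min\{\Delta,\lfloor c_0\psi(d)\rfloor\}$, and assume $s\ge1$, since otherwise there is nothing to prove. Because $T\ge3\Delta$, both $\Delta+1$ and $\Delta+s+1$ are admissible change points.

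We construct two mixtures over $\mathcal P$ with these change points, whose laws $M_1,M_2$ for $Z^T$ satisfy $\mathrm{TV}(M_1,M_2)\le1/2$. This suffices, since
$$\mathbb E_{M_1}|\widehat\eta-\Delta-1|+\mathbb E_{M_2}|\widehat\eta-\Delta-s-1|\ge s\{1-\mathrm{TV}(M_1,M_2)\}\ge s/2 .$$
In both mixtures, $\theta\sim\pi_0$ is drawn once. By the definition of $\psi$, at least one of the following cases holds.

*Case 1: $s\le2c_0d/(\lambda^2\Delta)$.* Under $M_1$ the first $\Delta$ snapshots have law $G_\theta$, and under $M_2$ the first $\Delta+s$ do. All other snapshots have law $G_0$.

The conditional laws of $Z(t)$ given $Z^{t-1}$ agree under the two mixtures unless $\Delta<t\le\Delta+s$. For such $t$, let $Q$ be the protocol in use and let $\pi$ be the posterior of $\theta$ given $Z^{t-1}$ under $M_2$. The conditional laws are $G_\pi Q$ under $M_2$ and $G_0Q$ under $M_1$. Also $\mathbb E_{M_2}\mathrm{KL}(\pi\|\pi_0)=I(\theta;Z^{t-1})$. The chain rule, Lemma 6 and Lemma 5 give
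$$\mathrm{KL}(M_2\|M_1)\le\sum_{t=\Delta+1}^{\Delta+s}\frac{C_2\lambda}{d}\,I(\theta;Z^{t-1})\le s\cdot\frac{C_2\lambda}d\cdot2C_1\Delta\lambda\le4c_0C_1C_2 .$$
For small $c_0$ this is at most $1/2$, and Pinsker's inequality gives the claim.

*Case 2: $s\le2c_0/\lambda$.* Now the snapshots have law $G_0$ up to time $\Delta$ under $M_1$, and up to time $\Delta+s$ under $M_2$. All later snapshots have law $G_\theta$.

Let $\widetilde M_1,\widetilde M_2$ be the two laws of the sequence $(\theta,\omega,Z(1),\dots,Z(T))$, with prefix probabilities $p_1,p_2$. We apply Lemma 4(i). The increment $\phi$ at a prefix $(\theta,Z^{t-1})$ vanishes unless $\Delta<t\le\Delta+s$. For such $t$, the history $Z^{t-1}$ is independent of $\theta$ under $\widetilde M_2$, and hence so is the protocol $Q$. For each fixed $Q$, Lemma 5 with a single snapshot gives
$$\mathbb E_\theta\mathrm H^2(G_\theta Q,G_0Q)\le\mathbb E_\theta\mathrm{KL}(G_\theta Q\|G_{\pi_0}Q)\le C_1\lambda .$$
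Thus $\sum_yp_2(y)\phi(y)\le C_1s\lambda$.

Let $\mathcal B$ be the set of minimal prefixes with $p_1>256p_2$. These prefixes and their extensions contribute at most $2\sum_{\mathcal B}\sqrt{p_1p_2}\le1/8$ to (5). At every other prefix, $\sqrt{p_1p_2}\le16p_2$. For small $c_0$,
$$\mathrm H^2(\widetilde M_1,\widetilde M_2)\le\tfrac18+16C_1s\lambda\le\tfrac18+32c_0C_1\le\tfrac14,$$
and so $\mathrm{TV}(M_1,M_2)\le1/2$. ∎

**Lemma 4.** *(i) Let $P,P'$ be laws of a sequence of bounded length with a common stopping rule. Let $p(y),p'(y)$ be the probabilities of a prefix $y$, and let $\phi(y)$ be the squared Hellinger distance between the two conditional laws of the next term. Then*
$$\mathrm H^2(P,P')=\sum_y\sqrt{p(y)p'(y)}\,\phi(y),\tag{5}$$
*where the sum is over non-terminal prefixes. The terms indexed by a prefix $y$ and its extensions sum to at most $2\sqrt{p(y)p'(y)}$.*

*(ii) Let $x\ge0$. If $P(S)\le\mathrm e^xP'(S)+\delta$ and $P'(S)\le\mathrm e^xP(S)+\delta$ for all $S$, then $\mathrm H^2(P,P')\le(\mathrm e^{x/2}-1)^2+2\delta$.*

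*Proof.* (i) Summing over the next term $z$,
$$\sqrt{p(y)p'(y)}-\sum_z\sqrt{p(yz)p'(yz)}=\tfrac12\sqrt{p(y)p'(y)}\,\phi(y).$$
Telescoping over all prefixes gives (5). Telescoping over $y$ and its extensions gives the second claim.

(ii) Let $f,f'$ be densities. Where $f\ge f'$, put $\bar f=\min\{f,\mathrm e^xf'\}$. The derivative of $(\sqrt f-\sqrt{f'})^2$ in $f$ is at most one, so
$$(\sqrt f-\sqrt{f'})^2\le(\mathrm e^{x/2}-1)^2\min\{f,f'\}+(f-\bar f).$$
The last term integrates to at most $\delta$. Add the symmetric bound on $\{f<f'\}$. ∎

**Proof of Lemma 2.** Let $a^v$ be $a$ with every pair containing $v$ flipped. Write $p,p^e,p^v$ for the prefix probabilities on the inputs $a$, $a\oplus e$ and $a^v$. Write $\phi^e$ and $\phi^v$ for the increments in (5) for $(Q_a,Q_{a\oplus e})$ and $(Q_a,Q_{a^v})$.

Suppose the speaker at $y$ is $u$. If $u\notin e$, then $\phi^e(y)=0$. If $e=\{u,v\}$, then $(a\oplus e)_u=(a^v)_u$, and hence
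$$\phi^{\{u,v\}}(y)=\phi^v(y).\tag{6}$$

Fix $e=\{u,v\}$. Call a prefix *bad for $e$* if $p^e>6p^u$ or $p^e>6p^v$ there. The minimal bad prefixes describe disjoint events. Let $\mathcal B$ be their union, and let $\mathcal B_v$ be the part on which $p^e>6p^v$. The graphs $a\oplus e$ and $a^v$ differ only on pairs containing $v$, so (1) gives
$$p^e(\mathcal B_v)\le\mathrm e^\alpha p^v(\mathcal B_v)+\delta\le\tfrac12p^e(\mathcal B_v)+\delta .$$
The same holds for $u$. Therefore $p^e(\mathcal B)\le4\delta$, and another use of (1) gives $p(\mathcal B)\le12\delta$. By Lemma 4(i) and the Cauchy–Schwarz inequality, the bad prefixes and their extensions contribute at most $2\sqrt{48}\,\delta\le14\delta$ to $\mathrm H^2(Q_a,Q_{a\oplus e})$.

At any remaining prefix with speaker $u$, (6) gives $\sqrt{pp^e}\,\phi^e\le\sqrt6\sqrt{pp^v}\,\phi^v$, and symmetrically when the speaker is $v$. When we sum over $e$, each pair $(y,v)$ occurs at most once, because $e$ must consist of $v$ and the speaker at $y$. Applying (5) again,
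$$\sum_e\mathrm H^2(Q_a,Q_{a\oplus e})\le\sqrt6\sum_v\mathrm H^2(Q_a,Q_{a^v})+7n^2\delta .$$
By Lemma 4(ii), each $\mathrm H^2(Q_a,Q_{a^v})$ is at most $\alpha^2/2+2\delta$. The claim follows because $n\ge4$. ∎

**Lemma 5.** *Under the hypotheses of Theorem 1, let $\theta\sim\pi_0$ and, given $\theta$, let the first $t$ snapshots be independent with law $G_\theta$. Then $I(\theta;Z^t)\le C_1t\lambda$.*

*Proof.* Let $\theta^{(e)}$ be $\theta$ with coordinate $e$ set to zero, and let $M_\theta$ be the law of $Z^t$ when the snapshots have law $G_\theta$. The coordinates of $\theta$ are independent, and $M_{\theta^{(e)}}$ does not depend on $\theta_e$. Hence
$$I(\theta;Z^t)\le\sum_eI(\theta_e;Z^t\mid\theta_{-e})\le\mathbb E_\theta\sum_e\mathrm{KL}(M_\theta\|M_{\theta^{(e)}}).$$
Apply the chain rule over time. For every $e$, the history is averaged under the same law $M_\theta$. It therefore suffices to show, for each $\theta$ and each node $(\alpha,\delta)$-LDP protocol $Q$, that
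$$\sum_e\mathrm{KL}(G_\theta Q\|G_{\theta^{(e)}}Q)\le354\,\gamma^2n\alpha^2.\tag{7}$$

Fix $e$. Let $f_1,f_0$ be the densities of the transcript given $A_e=1$ and $A_e=0$, with the other pairs drawn from $G_\theta$. Bounding $\mathrm{KL}$ by $\chi^2$,
$$\mathrm{KL}(G_\theta Q\|G_{\theta^{(e)}}Q)\le\gamma^2\int\frac{(f_1-f_0)^2}{(\rho/2)f_1+(1-\rho/2)f_0}.$$
On $\{f_1\le9f_0\}$, the denominator is at least $f_0/2$, so the integrand is at most $32(\sqrt{f_1}-\sqrt{f_0})^2$. On $S=\{f_1>9f_0\}$, the integrand is at most $2f_1/\rho$. Averaging (1) gives $\int_Sf_1\le(\mathrm e^\alpha/9)\int_Sf_1+\delta$, so $\int_Sf_1\le2\delta$. By joint convexity of $\mathrm H^2$, the integral is at most
$$32\,\mathbb E_{A\sim G_\theta}\mathrm H^2(Q_A,Q_{A\oplus e})+4\delta/\rho .$$
By Lemma 2 and $\delta\le\rho\alpha^2/n$, the sum of these bounds over $e$ is at most $(32\cdot11+2)n\alpha^2$. This proves (7). ∎

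**Lemma 6.** *In each case of Theorem 1, every protocol $Q$ of the mechanism and every law $\pi$ on $\{\pm1\}^E$ satisfy*
$$\mathrm{KL}(G_\pi Q\|G_0Q)\le C_2\,\frac\lambda d\,\mathrm{KL}(\pi\|\pi_0).$$

*Proof.* Define the *diameter* of a kernel $q$ as $\sup_{x,x'}\mathrm H^2(q(\cdot\mid x),q(\cdot\mid x'))$. We apply Lemma 7 below several times.

The kernel $\theta_e\mapsto A_e$ has diameter at most $4\gamma^2/\rho+4\gamma^2/(2-\rho)\le8\gamma^2/\rho$. Regard the generation of $A$ as a protocol with one party for each pair. Lemma 7 gives
$$\mathrm{KL}(G_\pi\|G_0)\le\frac{8\gamma^2}\rho\,\mathrm{KL}(\pi\|\pi_0)\le\frac{16\lambda}{n\rho\alpha^2}\,\mathrm{KL}(\pi\|\pi_0).\tag{8}$$

*(a)* Combine (8) with the data processing inequality.

*(b)* Since $\delta=0$, a prefix that is possible on one graph is possible on all graphs. Let $v$ be the speaker at such a prefix $y$. Given two rows $x,x'$, choose graphs $a,a'$ that have these rows at $v$ and agree elsewhere. Their prefix probabilities satisfy
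$$\frac{q_y(z\mid x)}{q_y(z\mid x')}=\frac{p_a(yz)}{p_{a'}(yz)}\cdot\frac{p_{a'}(y)}{p_a(y)}\le\mathrm e^{2\alpha}.\tag{9}$$
By Lemma 4(ii), $q_y$ has diameter at most $(\mathrm e^\alpha-1)^2\le3\alpha^2$. Each pair is seen by two nodes, and $G_0$ is a product law. Lemma 7 gives $\mathrm{KL}(G_\pi Q\|G_0Q)\le6r\alpha^2\,\mathrm{KL}(G_\pi\|G_0)$. Now use (8).

*(c)* The kernel of each node is a marginal of the transcript law, so it satisfies (1) for any two rows. By Lemma 4(ii), its diameter is at most $\alpha^2/2+2\delta\le\alpha^2$. Conclude as in (b), with $r=1$.

*(d)* Given $\theta$, the edges are independent, and each is read at most once. We may therefore generate $A_e$ at the moment it is read. This makes the transcript a protocol on $\theta$, with one party for each pair.

By (9), the message densities $q_0,q_1$ for $A_e=0,1$ are within a factor $\mathrm e^{2\alpha}$ of each other. The kernel from $\theta_e$ to the message thus has diameter at most
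$$4\gamma^2\int\frac{(q_1-q_0)^2}{\min\{q_0,q_1\}}\le4\gamma^2(\mathrm e^{2\alpha}-1)^2\le C\lambda/n .$$
Lemma 7 gives the claim. ∎

The last lemma uses the following published inequality [11, eq. (2)]. If a kernel $q$ with countable input set has diameter at most $\beta$, then
$$\mathrm{KL}(\mu q\|\nu q)\le\beta\,\mathrm{KL}(\mu\|\nu)\qquad\text{for all }\mu,\nu.\tag{10}$$
We combine it with the comparison to erasure channels of [8, 12] and with Shearer's argument.

**Lemma 7.** *Let $X=(X_e)_{e\in E}$ take values in a finite product set. Each of finitely many parties sees some of the coordinates, and each coordinate is seen by at most $k$ parties. Let $Q$ be a protocol among these parties, as in Definition 2, in which each party speaks at most $r$ times and each reachable kernel has diameter at most $\beta$. Then, for every law $\mu$ and every product law $\nu$,*
$$\mathrm{KL}(\mu Q\|\nu Q)\le kr\beta\,\mathrm{KL}(\mu\|\nu).$$

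*Proof.* We may assume $\beta<1$ and $\mu\ll\nu$. For a random element $W$, let $\mathcal D(W)$ be the divergence between its laws under $X\sim\mu$ and $X\sim\nu$. Put $\mathcal D(W\mid W')=\mathcal D(W,W')-\mathcal D(W')$. For a set $S$ of parties, let $X_S$ be the coordinates seen by at least one of them.

We first prove a claim for all $\mu\ll\nu$, product or not. Suppose party $v$ speaks at most $r_v$ times. Let $S$ contain each $v$ independently with probability $1-(1-\beta)^{r_v}$. Then the transcript $Z$ satisfies
$$\mathcal D(Z)\le\mathbb E_S\,\mathcal D(X_S).\tag{11}$$

We use induction on $\sum_vr_v$. The claim is trivial if nobody speaks. Otherwise, let $v$ send the first message $Z_1$, and define $S'$ like $S$ but with $r_v$ reduced by one. Apply the induction hypothesis to the rest of the protocol and the two posteriors given $Z_1$. This gives
$$\mathcal D(Z)\le\mathcal D(Z_1)+\mathbb E_{S'}\mathcal D(X_{S'}\mid Z_1)=\mathbb E_{S'}\{\mathcal D(X_{S'})+\mathcal D(Z_1\mid X_{S'})\}.$$
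Applying (10) conditionally on $X_{S'}$ gives $\mathcal D(Z_1\mid X_{S'})\le\beta\,\mathcal D(X_{\{v\}}\mid X_{S'})$. Hence
$$\mathcal D(Z)\le\mathbb E_{S'}\{(1-\beta)\mathcal D(X_{S'})+\beta\,\mathcal D(X_{S'\cup\{v\}})\}=\mathbb E_S\,\mathcal D(X_S),$$
which is (11).

Now let $\nu$ be a product law. Order the coordinates, and put $\iota_e=\mathbb E_\mu\mathrm{KL}(\mu(X_e\in\cdot\mid X_{<e})\|\nu_e)$, so that $\sum_e\iota_e=\mathrm{KL}(\mu\|\nu)$. By convexity, conditioning on fewer earlier coordinates can only decrease $\iota_e$. The chain rule therefore bounds $\mathcal D(X_S)$ by the sum of $\iota_e$ over the coordinates seen by $S$. Each coordinate is seen by $S$ with probability at most $kr\beta$, so (11) gives the result. ∎

## B Proofs of results in Section 4

**Proof of Theorem 3.** Put $L=\log T\ge1$ and $\tau=\sqrt{5L}$, and note that $J\le3L$. The constants $c,C$ below do not depend on $C_0$.

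Given the designs, all released bits are independent. In particular, $U$ and $V$ are independent for each $(k,u,h,H)$. For any fixed vector $w$, Hoeffding's inequality gives
$$\mathbb P\{\langle U-\mathbb EU,w\rangle>z\sqrt h\,\|w\|\}\le\mathrm e^{-z^2},\qquad z\ge0.\tag{12}$$
The same bound holds for $V$, with $H$ in place of $h$.

*Step 1: no false flags.* If $(t_{u+1-h},t_{u+h}]$ contains no change point, then $\mathbb EU=0$. Conditioning on $V$ and using (12), the probability of a flag is at most $T^{-5}$. There are at most $T$ pairs $(k,u)$ and $T^2$ pairs $(h,H)$. With probability at least $1-T^{-2}$, every flagged interval therefore contains a change point.

*Step 2: a good design for each change.* Fix a change point $\eta$. Its jump $\kappa=\|\Theta(\eta)-\Theta(\eta-1)\|_{\mathrm F}$ satisfies $\kappa^2\ge n\lambda/\alpha^2$. We apply Lemma 8 below, whose range of indices lies within $k\le CL(1+1/\lambda)$. By (4), with $C_0$ large, these indices are at most $T\le2^J-1$, so all these designs belong to the seed.

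Combine Lemma 8 with (3) and $p_k\le3Lk$. With probability at least $1-T^{-3}$, there is a design $k$ whose period, and whose change $\mu$ in the mean of $Y$ at $\eta$, satisfy
$$p_k\le CL^2(1+1/\lambda),\qquad\|\mu\|^2\ge c\,p_k\lambda/L^2.\tag{13}$$
Condition on the designs and fix such a $k$.

*Step 3: a short flagged interval.* By (4) and (13), we have $\Delta\ge2p_k$ for large $C_0$. Set
$$H=\Big\lfloor\frac\Delta{2p_k}\Big\rfloor\ge\frac{\Delta}{4p_k},\qquad x=H\|\mu\|^2\ge\frac{c\lambda\Delta}{L^2},\qquad h=1+\Big\lfloor\frac{80LH(4x+13m)}{x^2}\Big\rfloor .$$
Condition (4) gives $\lambda\Delta\ge4C_0L^3$, so $x\ge20L=4\tau^2$ for large $C_0$. Using also $m\le1+n\rho$,
$$2hp_k\le2p_k+80L\Delta\Big(\frac4x+\frac{13m}{x^2}\Big)\le C\Big\{L^2+\frac{L^3}\lambda+\frac{n\rho L^5}{\lambda^2\Delta}\Big\}\le\epsilon.\tag{14}$$
Since $\epsilon\le\Delta/4\le Hp_k$, it follows that $h\le H$.

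Let $u$ index the last use of design $k$ before $\eta$. Each of the two segments adjacent to $\eta$ contains at least $2H$ uses of this design. Thus $(u,h,H)$ is examined by the algorithm, and $\mathbb EU=h\mu$ and $\mathbb EV=H\mu$. Each of the following fails with probability at most $T^{-5}$:
$$\begin{aligned}
\langle U,V\rangle&\ge h\langle\mu,V\rangle-\tau\sqrt h\,\|V\|,\\
\langle\mu,V\rangle&\ge x-\tau\sqrt x\ \ge x/2,\\
\|V-H\mu\|^2&\le4H(m\log5+5L).
\end{aligned}$$
The first two follow from (12). The third follows from (12) and a $1/2$-net of the unit sphere with at most $5^m$ points.

When all three hold,
$$\|V\|^2\le2Hx+8H(m\log5+5L)\le H(4x+13m).$$
By the choice of $h$, this gives $hx/2>2\tau\sqrt h\,\|V\|$. Hence $\langle U,V\rangle>\tau\sqrt h\,\|V\|$, and the interval $I_\eta=(t_{u+1-h},t_{u+h}]$ is flagged. It contains $\eta$, and by (14) its length is at most $\epsilon$.

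*Step 4: selection.* Steps 1–3 succeed for all change points with probability at least
$$1-T^{-2}-T(T^{-3}+3T^{-5})\ge1-3T^{-2}.$$
Work on this event. As long as some $I_\eta$ remains, the selected interval has length at most $\epsilon\le\Delta/4$, so it contains exactly one change point $\eta'$. Selecting it discards every flagged interval containing $\eta'$. It discards no $I_{\eta''}$ with $\eta''\ne\eta'$, because $2\epsilon<\Delta$.

The first $K$ selections therefore locate the $K$ change points, each to within $\epsilon$. Every flagged interval contains a change point, so none remains afterwards. ∎

### B.1 Probability bounds for the designs

**Lemma 8.** *Let $\Theta,\Theta'$ be IBN parameters with entries at most $\rho$, and let $\kappa=\|\Theta-\Theta'\|_{\mathrm F}>0$. Let $D_1,D_2,\dots$ be independent designs, and let $L\ge1$. With probability at least $1-\mathrm e^{-3L}$, some $k\le CL(1+n\rho/\kappa^2)$ satisfies*
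$$\|g(D_k,\Theta)-g(D_k,\Theta')\|^2\ge\frac{c\,k\kappa^2}{nL}.$$

*Proof.* Consider one design $D$. Put $\Gamma_i=g_i(D,\Theta)-g_i(D,\Theta')$. Let $w_i=\sum_j(\Theta_{v_ij}-\Theta'_{v_ij})^2$, where the sum is over all $b$ leaves of group $i$, kept or not.

*Step 1: one star.* We show that, conditionally on the ordering of the nodes,
$$\mathbb P(\Gamma_i^2\ge w_i/128)\ge1/24.\tag{15}$$
If $b=1$, then $\Gamma_i^2=w_i$ whenever the leaf is kept, and (15) holds.

If $b\ge2$, then $\rho\le1/2$, and both products in $\Gamma_i$ are at least $(1-\rho)^b\ge4^{-b\rho}\ge1/4$. Put $\zeta_j=\log(1-\Theta_{v_ij})-\log(1-\Theta'_{v_ij})$. Then
$$|\Gamma_i|\ge\tfrac14\Big|\sum_{j\in B_i}\zeta_j\Big|,\qquad\sum_j\zeta_j^2\ge w_i .$$
The Rademacher sum $R=\sum_{j\in B_i}\zeta_j-\sum_{j\notin B_i}\zeta_j$ satisfies $\mathbb ER^4\le3(\mathbb ER^2)^2$. By the Paley–Zygmund inequality, $R^2\ge w_i/2$ with probability at least $1/12$. On that event, one of its two partial sums has square at least $w_i/8$. The two partial sums have the same law, so (15) follows.

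*Step 2: one design.* Put $W=\sum_iw_i$ and $\bar w=\mathbb EW$. By symmetry, each pair is a centre–leaf pair with probability $q=mb/\binom n2\ge1/(2n)$. Hence
$$\bar w=q\kappa^2/2\ge\kappa^2/(4n).$$
Since $w_i\le b\rho^2\le\rho$, we have $\sum_iw_i^2\le\rho W$. Pairs in different stars are vertex-disjoint. By symmetry again, two given disjoint pairs are both centre–leaf pairs with probability at most
$$\frac{(mb)^2}{\binom n2\binom{n-2}2}\le6q^2 .$$
It follows that $\mathbb EW^2\le\rho\bar w+6\bar w^2$.

Define $X=\sum_iw_i1\{\Gamma_i^2\ge w_i/128\}$. Then $X\le W$, and with (15) we obtain
$$\|\Gamma\|^2\ge X/128,\qquad\mathbb EX\ge\bar w/24,\qquad\mathbb EX^2\le\bar w(\rho+6\bar w).$$

*Step 3: many designs.* Put $M=48(\rho+6\bar w)$ and $x_0=\bar w/(192L)$. Since $\min\{X,M\}\ge X-X^2/M$, we have $\mathbb E\min\{X,M\}\ge\bar w/48$. Therefore
$$\sum_{1\le k\le M/x_0}\mathbb P(X\ge kx_0)=\mathbb E\Big\lfloor\frac{\min\{X,M\}}{x_0}\Big\rfloor\ge4L-1\ge3L .$$
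Let $X_k$ be the value of $X$ for the design $D_k$. By independence, the probability that $X_k<kx_0$ for every $k\le M/x_0$ is at most $\mathrm e^{-3L}$. Finally, $M/x_0\le CL(1+n\rho/\kappa^2)$ and $x_0/128\ge c\kappa^2/(nL)$, which proves the lemma. ∎
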